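\documentclass{llncs}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\spnewtheorem{clm}{Claim}{\bfseries}{\itshape}
\newcommand{\ok}{\mathsf{ok}}
\newcommand{\cone}{\mathsf{cone}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Balancing Every Round: Constant Slowdown for Single-Port Interactive Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Lewko and Vitercik balance the cost of multi-party interactive coding over a long run by rotating a coordinator. At any given moment, however, that coordinator carries all of the simulated traffic. We ask whether the load can be balanced in every round. Suppose that $n$ parties on a complete network can each send one bit and listen to one party per round. We show that every protocol with a static schedule and $R\ge\log n$ rounds has a private-coin simulation in $O(R)$ such rounds that withstands $R$ adversarial errors, a $\Theta(\frac1n)$ fraction of the available communication. The simulation chooses partners adaptively, and it assumes that corrupting a silent link costs the adversary an error. Adaptivity is needed: for some protocols of polylogarithmic length, every simulation with a static schedule has slowdown $\Omega(\log n/\log\log n)$. This nearly matches the $O(\log n)$ slowdown that follows from earlier work.
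\end{abstract}

\section{Introduction}

Schulman \cite{Sch92,Sch96} showed that a conversation between two parties can be protected from a constant fraction of errors at a constant factor in length. Among $n$ parties the best possible error fraction is $\Theta(\frac1n)$, since the adversary can concentrate on one of them. Jain, Kalai, and Lewko \cite{JKL15} attain this fraction with constant overhead by sending everything through a coordinator. Lewko and Vitercik \cite{LV15} let the parties take turns as coordinator, so that all of them do about the same amount of work in total.

Equal totals are of little help to parties with limited bandwidth. If each party handles one bit per round, then a coordinator needs $\Omega(n)$ rounds to relay a single round of the original protocol, whether or not it is later relieved. In this work we ask what it costs to keep the communication balanced \emph{in every round}.

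There is a natural reason to expect a slowdown of $\log n$. A party that changes partners in every round has no time to keep rechecking each old exchange. A check that involves the whole network takes $\log n$ rounds. In that time the adversary can afford $\Omega(\log n)$ new errors, so a scheme that rewinds everyone whenever a check fails may never advance. We show that a nearly logarithmic slowdown is indeed forced if the simulation fixes in advance who talks to whom. If it may choose partners adaptively, a constant slowdown suffices.

\subsection{Prior Work in the Multiparty Setting}

Rajagopalan and Schulman \cite{RS94} gave a compiler for stochastic noise on a fixed network in which every link is used in every round. Hoza and Schulman \cite[Proposition 1]{HS16} showed that a variant of it has constant slowdown against an $\Omega(\frac1m)$ fraction of adversarial errors, where $m$ is the number of links. This answers our question when each party only ever has $O(1)$ partners. For denser networks they first reroute the messages through a sparse subnetwork. In our setting, one can route each round through a fixed constant-degree network in $O(\log n)$ steps \cite{Lei92} and then apply their proposition. The result has slowdown $O(\log n)$ at error fraction $\Theta(\frac1n)$, which is the best earlier bound we know.

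Gelles, Kalai, and Ramnarayan \cite{GKR19} obtain constant overhead in communication on any network, against insertions, deletions, and substitutions. They tolerate an $\Omega(\frac1{m\log m})$ fraction of non-oblivious errors, and the number of rounds may grow by more than a constant factor. Fischer and Parter \cite{FP23} give a compiler for the congested clique, where a party can use all of its links at once, with polylogarithmic slowdown. They send messages unprotected and then locate the corrupted ones with linear sketches in which matching sent and received messages cancel. We use this idea as well.

\subsection{Our Results}

We call a protocol \emph{single-port} if in each round each party sends at most one bit and listens to at most one party. Its schedule is \emph{static} if these partners are fixed in advance. Silence is heard as $0$, and an error flips a heard bit. Section \ref{sec:prelim} gives the details.

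\begin{theorem}\label{thm:main}
There is a constant $c$ such that every single-port $n$-party protocol $\pi$ with a static schedule and $R\ge\log n$ rounds can be compiled into a private-coin protocol $\tilde\pi$ on the complete network with the following properties.
\begin{enumerate}
\item $\tilde\pi$ is single-port, with an adaptive schedule.
\item $\tilde\pi$ has at most $cR$ rounds.
\item Against any adversary making at most $R$ errors, $\tilde\pi$ simulates $\pi$ except with probability $\min\{2^{-40},2^{-\Omega(R/\log n)}\}$.
\end{enumerate}
\end{theorem}

At most $cnR$ bits are heard, so the tolerated fraction is $\Omega(\frac1n)$. This is optimal, because one error per round suffices to erase everything one party hears. If $\pi$ sends $CC(\pi)=\Omega(nR)$ bits, we obtain the three properties sought in \cite{LV15}: constant overhead, resilience $\Theta(\frac1n)$, and load $O(CC(\pi)/n)$ per party. A round in which each party sends and receives at most $B$ bits splits into $B$ single-port rounds by K\"onig's theorem, so such protocols are covered too. We make no claim about computational efficiency.

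\begin{theorem}\label{thm:lower}
For all large $n$ there is a single-port protocol $\pi$ with a static schedule and $R=\Theta(\log^3n\log\log n)$ rounds for which the following holds. Any single-port protocol with a static schedule that simulates $\pi$ with probability at least $\frac12$ against $\log^2n$ errors has $\Omega(R\log n/\log\log n)$ rounds, even if it uses shared randomness.
\end{theorem}

\paragraph{Our Techniques}
We cut $\pi$ into chunks of $D\le\frac14\log n$ rounds and first run each chunk with no protection. The set of parties affected by an error at most doubles in a round, so $D$ errors affect at most $Dn^{1/4}$ parties. We find these parties in $O(D)$ rounds, and only they repeat the chunk.

The second attempt must succeed despite further errors. Since most of the network is now idle, each affected party can be given a line of helpers, one for each round of the chunk. The party moves along its line as it advances and rewinds, talking only to the helper beside it. The helpers do the rechecking for which the party has no bandwidth.

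The main difficulty is delay along the line. We stagger the helpers' clocks so that a verdict from an early helper reaches the party within a single logical step. The price is that information travels slowly in the other direction. But it still travels faster than the party moves, and the fact that a helper must know changes only while the party is beside it. Thus a helper can miss the latest moves of a distant party without being misled. With a tree code, this confines the effect of $D$ errors to $O(D)$ steps.

\subsection{Additional Related Work}

Alternating chunk simulations with hash checks goes back to \cite{Sch92,BK12}, and our measures of progress follow \cite{Sch96,LV15}. The rule that parties who are ahead rewind is also used in \cite{FP23}. Our short hash keys combine Newman's argument \cite{New91} with a union bound over executions, as in \cite{Hae14}. Recovering a sparse set from bucketed sums of names is the idea of invertible Bloom filters \cite{GM11}. Staggering clocks is the retiming of Leiserson and Saxe \cite{LS91}. Hoza observed that the pattern of communication can itself carry information (see \cite{LV15,GKR19}), and as in \cite{GKR19} we therefore let the adversary corrupt silence. The last step of our lower bound is a round elimination argument for pointer chasing in the style of \cite{NW93}.

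\section{Preliminaries}\label{sec:prelim}

We describe the model, recall the codes we need, and build two subroutines. Logarithms are binary.

\subsection{The Noiseless Protocol}

The parties $P_1,\dots,P_n$ hold private inputs, which include any coins used by $\pi$. Each round of $\pi$ consists of a publicly known set of one-bit \emph{transmissions}, in which each party occurs at most once as sender and at most once as receiver. A transmitted bit is a function of the sender's input and the bits it has heard in earlier rounds. A protocol \emph{simulates} $\pi$ if every party outputs the bits it would hear in the noiseless run. We call the bits of that run \emph{correct}. We append idle rounds to $\pi$ as needed.

\subsection{More Details of Our Model}

Rounds are synchronous. At the start of a round each party uses its input, coins, and view to choose a bit and a recipient, and also a party to listen to. It may skip either action. If $v$ listens to $u$, it hears $u$'s bit when $u$ sends to $v$, and it hears $0$ otherwise. The adversary may flip any heard bit at the cost of one error. It is computationally unbounded and knows the inputs and everything that has happened so far, but not future coin tosses.

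At a constant factor in rounds, we may give each party $O(1)$ numbered ports by serving them in turn. We may likewise let each party play $O(1)$ roles, using one time slot for each ordered pair of roles. By adding idle virtual parties, we may therefore assume that $n$ is a sufficiently large power of two.

Let $D=m^2$ be the largest power of $4$ that is at most $\frac14\log n$, so that $D=\Theta(\log n)$. We arrange the parties in a grid with $G=D^3$ \emph{columns} and $n/G$ \emph{rows}.

\subsection{Codes}

To \emph{encode} a string of $O(D)$ bits is to apply a binary linear code of length $O(D)$ and distance greater than $2D$. Silence is then the encoding of the zero string.

We also use tree codes of distance $\frac{11}{12}$ \cite{Sch96}. Given a finite alphabet, such a code assigns an $O(1)$-bit \emph{label} to each word, with the following property. If two words first differ at position $i$, then for every $\ell$ their prefixes of lengths $i,\dots,i+\ell-1$ have equal labels in at most $\ell/12$ cases. We take all labels to be nonzero and call the zero string \emph{blank}. Tree codes are analyzed with the following standard fact.

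\begin{lemma}\label{lem:cover}
Let $X\subset\mathbb Z$ be finite. The union of all intervals in which $X$ has density at least $\beta$ has size at most $2|X|/\beta$.
\end{lemma}
\begin{proof}
A minimal family of these intervals with the same union covers each point at most twice. \qed
\end{proof}

\subsection{Sums and Rearrangements}

Both subroutines take $O(D)$ rounds and succeed whenever at most $D$ errors occur.

\begin{lemma}\label{lem:sum}
Suppose that the parties are divided into known groups and hold strings of a common length $O(D)$. Each party can learn the XOR of the strings in its group. It can also learn their OR, provided that all nonzero strings in the group are equal.
\end{lemma}
\begin{proof}
Each party encodes its string. The group combines the codewords coordinate by coordinate up a binary tree and sends the result back down. With pipelining this takes $O(D+\log n)$ rounds. Without errors the result is the encoding of the answer. An error affects only one coordinate, so everyone decodes correctly. \qed
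\end{proof}

In particular, one party can broadcast $O(D)$ bits.

\begin{lemma}\label{lem:move}
Each row can carry out any rearrangement of bits that is known to all its members and in which each member gives and receives $O(D)$ bits.
\end{lemma}
\begin{proof}
Consider first $m$ parties, of which the $i$th has a block $z_{ij}\in\F_{2^m}$ for the $j$th. They send the blocks directly, using a code of length $O(m)$ and distance greater than $2m$. This takes $O(m^2)$ rounds, and at most $D/m=m$ of the decoded blocks $z'_{ij}$ are wrong. Fix distinct nonzero $\alpha_{ij}\in\F_{2^m}$. By Lemma \ref{lem:sum} the parties learn the Reed--Solomon syndrome
\[\sum_{i,j}\alpha_{ij}^{\ell}(z_{ij}+z'_{ij}),\qquad 0\le\ell<2m,\]
which has $2D$ bits. It determines the vector $z+z'$ of weight at most $m$, so all blocks can be corrected.

The general task splits into $O(1)$ permutations with $D$ bits per party. Index these bits by $[m]^8$, where the first six coordinates name one of the $G=m^6$ parties. The procedure above, run by disjoint teams in parallel, swaps any one of those coordinates with the seventh. The last two coordinates can be changed locally. Hence we can perform any permutation that changes only one coordinate.

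By the rearrangeability of Clos networks \cite{Ben65}, every permutation of a product $X\times Y$ is a composition of three permutations that change only the $X$, $Y$, and $X$ coordinate, respectively. By induction, every permutation of $[m]^8$ is a composition of $15$ that each change one coordinate. \qed
\end{proof}

\section{Our Compiler}

\subsection{Overview}

A \emph{chunk} is a block of $D$ rounds of $\pi$, and $J=\lceil R/D\rceil$ chunks cover the protocol. Party $P_i$ keeps a list of $\gamma_i$ \emph{pages}, initially none. Its $a$th page holds its version of the bits it hears in chunk $a$, together with the bits that $\pi$ then tells it to send in that chunk.

The protocol $\tilde\pi$ has $100J$ iterations. Each consists of a consistency check and a chunk simulation, and lasts a fixed number $O(D)$ of rounds. A party whose data do not fit an instruction takes an arbitrary legal action.

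\subsection{The Consistency Check}

Let $\xi_i$ be the vector, indexed by the transmissions of $\pi$, that contains the sent and heard bits on $P_i$'s pages and is zero elsewhere. Let $\Delta_t=\bigoplus_i\xi_i$ at the start of iteration $t$. If all page counts are equal and $\Delta_t=0$, then all pages are correct, by induction on the rounds.

Put $S=400nD$. The compiler fixes public linear maps $H_{t,s}$ from these vectors to $\F_2^{200}$, for $t\le100J$ and $s\in[S]$. They are chosen in Claim \ref{clm:table}. Iteration $t$ begins as follows.

\begin{enumerate}
\item \textbf{$P_1$ broadcasts a label and a key.} Consider the word of length $t$ consisting of a $0$ followed by the changes of $\gamma_1$ in the previous iterations. $P_1$ broadcasts its tree code label and a fresh random $s\in[S]$. Each party finds the word that best matches the $t$ labels it has received, and thereby estimates $\gamma_1$.
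\item \textbf{The parties compare.} Using Lemma \ref{lem:sum}, they learn whether some $\gamma_i>\gamma_1$, whether some $\gamma_i<\gamma_1$, and the value $\bigoplus_iH_{t,s}\xi_i=H_{t,s}\Delta_t$.
\item \textbf{The parties rewind or advance.} If some $\gamma_i>\gamma_1$, all such parties delete their last page. Otherwise, if some $\gamma_i<\gamma_1$ or $H_{t,s}\Delta_t\ne0$, all parties with $\gamma_i=\gamma_1$ delete their last page. In these two cases everyone idles for the rest of the iteration. In the remaining case they simulate the next chunk and append a page.
\end{enumerate}

\subsection{The Chunk Simulation}\label{sec:chunk}

Give the parties and the transmissions of the chunk distinct nonzero names of $O(D)$ bits. For a transmission $e$, build $\cone(e)$ as follows. Start with its sender and receiver. For each later round of the chunk in turn, add the parties that receive from a current member. Then $|\cone(e)|\le2^D\le n^{1/4}$.

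\begin{enumerate}
\item \textbf{Run the chunk.} The parties run it unprotected. Let $F$ be the set of transmissions that were flipped, and let $A=\bigcup_{e\in F}\cone(e)$.

\item \textbf{Choose hash functions.} $P_1$ now draws and broadcasts a $3$-wise independent function $h_1$ from transmissions to columns and a pairwise independent function $h_2$ from parties to rows. Both have $O(D)$-bit descriptions.

\item \textbf{Locate the errors.} A transmission $e$ from $u$ to $v$ is \emph{dropped} if more than $21D$ transmissions with hash $h_1(e)$ have their sender in $u$'s row, or more than $21D$ have their receiver in $v$'s row. Everyone can compute which transmissions are dropped. For every other $e$, the bit sent and the bit heard are moved within their respective rows to column $h_1(e)$, by Lemma \ref{lem:move}. Each party XORs together one copy of the name of $e$ for each such bit that it now holds and that equals $1$. Each column then XORs these strings. The names of unflipped transmissions cancel, and the column reads a nonzero result as the name of a member of $F$.

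\item \textbf{Assign helpers.} A party in row $a$ whose column found $e$ looks for $u\in\cone(e)$ with $h_2(u)=a$. It contributes the name of $u$, or zero if there is none, to an OR over its row. If the result names a party, that party is the row's \emph{client}.

\item \textbf{Make introductions.} Suppose that a row has client $u$, and that $u$ sends to or receives from $v$ in round $r$. The $r$th member of the row sends the encoded name of $u$ to the $r$th member of row $h_2(v)$ and listens to that member. It concludes that $v\in A$ exactly if it decodes the name of $v$. The row shares these $2D$ conclusions by Lemma \ref{lem:sum}. Its first member prefixes them with a $1$ and sends them, encoded, to the client. Meanwhile every party $u$ listens to the first member of row $h_2(u)$. A party that decodes zero concludes that it is not a client.

\item \textbf{Repair.} Parties that are not clients keep the bits from Step 1. Let $\pi'$ consist of the transmissions of the chunk with both ends in $A$, where the bits heard from outside $A$ in Step 1 are treated as inputs. The clients simulate $\pi'$ as described next, and replace the bits of those transmissions with the result.
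\end{enumerate}

\subsection{The Repair}

Put $N=500D$. Add one idle round before $\pi'$ and idle rounds after it. Client $u$ has helpers $(u,0),\dots,(u,N)$, the first $N+1\le G$ members of row $h_2(u)$. We call $r$ the \emph{level} of $(u,r)$.

\subsubsection{Stacks}
Each client keeps a stack. Its cell $r$ is a pair $(y_r,x_{r+1})$, where $y_r$ is its version of the bit it hears in round $r$, and $x_{r+1}$ is the bit it sends in round $r+1$ after hearing $y_1,\dots,y_r$. The correct value of an absent transmission is $0$. Cell $0$ is $(0,0)$ and is never removed.

The repair has steps $t=0,\dots,N-1$. At the end of each step the client makes a \emph{move}: it pops a cell, holds, or pushes one of the four possible cells. A legal sequence of $N$ moves is a \emph{history}. Let $p_t$ be the index of the top cell after $t$ moves, and put
\[j_t=3t+2p_t,\qquad\text{so that}\qquad j_t-j_{t-1}\in\{1,3,5\}.\]
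The \emph{spaced word} of a history has move $t$ at position $j_t$ and a filler letter at all other positions. Move $t$ has two tree code labels: $U_t$ labels the word of the first $t$ moves, and $V_t$ labels the first $j_t$ letters of the spaced word.

\subsubsection{Timing}
Time is divided into \emph{ticks} of $O(1)$ rounds. Helper $(u,r)$ performs step $t$ in tick $3t+r$. The client performs step $t$ in tick $3t+p_t$, when it talks to $(u,p_t)$ only. These ticks increase strictly with $t$, and the repair ends within $4N$ ticks.

Labels travel along the line in \emph{slots}, which are initially blank and are passed on by one level per tick. Up-slot $t$ is at level $r$ in tick $3t+r$. Down-slot $j$ is at level $r$ in tick $j-r$. In step $t\ge1$ the client sends $(U_t,V_t)$ to $(u,p_t)$. Every helper listens to its client in each of its steps. It writes the first field that it hears into its current up-slot and the second into its current down-slot, ignoring blank fields. Without errors, $U_t$ thus enters up-slot $t$ and $V_t$ enters down-slot $j_t$.

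A helper keeps a \emph{record} of all slots that pass it. It records up-slots after its own writing and down-slots before. Without errors, helper $(u,r)$ therefore sees move $s$ once: in up-slot $s$ if $p_s\le r$, and in down-slot $j_s$ if $p_s>r$.

\subsubsection{A step}
After handling the slots, helper $(u,r)$ completes step $t$ as follows.
\begin{enumerate}
\item \textbf{Read the cell.} It finds a history whose error-free record up to this tick differs from its actual record in the fewest slots. Its \emph{reading} is cell $r$ after $t$ moves of that history, which may be absent.
\item \textbf{Check the cell.} It sets $\ok(u,r)=1$ if $r=0$, or if $(u,r-1)$ made an offer in step $t$ that equals the bit $y_r$ of the reading. Otherwise $\ok(u,r)=0$.
\item \textbf{Make an offer.} If $u$ sends to $v'$ in round $r+1$ of $\pi'$, the helper sends $\ok(u,r)$ and the bit $x_{r+1}$ of its reading to $(v',r)$. If $u$ receives from $v$ in that round, the helper \emph{offers} the bit it got from $(v,r)$, provided that $\ok(u,r)=\ok(v,r)=1$. If $u$ receives nothing in that round, it offers $0$, provided that $\ok(u,r)=1$. It tells $(u,r+1)$ its offer, or that it has none.
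\item \textbf{Advise the client.} Its advice is to pop if $\ok(u,r)=0$, to push the offered bit if there is one, and otherwise to hold.
\end{enumerate}
The client follows the advice of $(u,p_t)$, except that it never pops cell $0$. When it pushes, it computes the second bit of the cell itself. After $N$ steps it reads its result from the stack.

\section{Measuring Progress}

We analyze the repair, then a chunk simulation, and then the whole run.

\subsection{Progress During a Repair}

The reading of $(u,r)$ in step $t$ is \emph{wrong} if it differs from cell $r$ of $u$'s stack after $t$ moves. Because the clocks are staggered, some of those moves may not have been made when the reading is taken. The next claim shows that this does no harm.

\begin{clm}\label{clm:read}
If a repair suffers at most $D$ errors, then at most $240D$ steps contain a wrong reading.
\end{clm}
\begin{proof}
Call a slot \emph{corrupted} if an error hits it in transit, or hits the field that some helper listens to in order to write into it. Each error corrupts at most one slot, and an uncorrupted slot has its error-free content at every level.

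Fix a helper $(u,r)$ and a step $t$. Call move $s$ of a history \emph{visible} if it appears in the helper's error-free record by step $t$. By then the helper has seen the up-slots through $t$ and the down-slots through $3t+2r$. So move $s$ is visible exactly when
\begin{equation}\label{eq:visible}
3s+2\max\{p_s-r,0\}\le3t.
\end{equation}
The left side increases strictly with $s$, so the visible moves form a prefix.

Suppose that the reading is wrong. Let $a$ be the first index at which the true and decoded histories differ. For each of the two, count the visible moves of index at least $a$, and let $k$ be the larger count.

We first show that $t$ is close to $a$. In one of the histories, a move with index in $[a,t]$ pushes or pops cell $r$. This move ends at height at most $r$, so it is visible. Hence $k\ge1$, and the common height $p_{a-1}$ is at most $r+k$. Move $a+k$ exists, since visible moves have index at most $t<N$. It is invisible and ends at height at most $r+2k+1$. By (\ref{eq:visible}), $3t<3(a+k)+2(2k+1)\le3a+9k$. For the true history we conclude that
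\[t\in I:=[a,\,a+3k)\qquad\text{and}\qquad j_t\in I':=(j_{a-1},\,j_{a-1}+15k].\]

Next we compare the two error-free records. They can differ only in up-slots from $I$ and down-slots from $I'$. Take the history with $k$ visible moves from $a$ on. These moves occupy $k$ distinct slots. The up-slots among them lie within $k$ positions starting at $a$, so the other record agrees in at most $k/12$ of them. The down-slots lie within $5k$ positions starting at the first difference of the spaced words, so the other record agrees in at most $5k/12$ of them. The records thus differ in at least $k/2$ slots.

The decoded history fits the actual record at least as well as the true one, so at least $k/4$ of these slots are corrupted. Therefore the corrupted up-slots of $u$'s line have density at least $\frac1{120}$ in $I$, or its corrupted down-slots have density at least $\frac1{120}$ in $I'$. These two sets of slots do not depend on $r$, and $t\mapsto j_t$ is injective. By Lemma \ref{lem:cover}, the number of steps with a wrong reading on $u$'s line is at most $240$ times the number of its corrupted slots. Summing over $u$ finishes the proof. \qed
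\end{proof}

A step is \emph{clean} if it has no wrong reading and no error hits its messages in items 3 and 4. With at most $D$ errors, all but $241D$ steps are clean.

Consider all stacks after the same number of moves. Let $p_u$ be the height of $u$'s stack, and let $c_u\le p_u$ be the largest $r$ such that its bits $y_1,\dots,y_r$ agree with the noiseless run of $\pi'$. Our measure of progress is
\[\mu=\min_u\,(2c_u-p_u).\]
It starts at $0$, and $c_u\ge\mu$ for all $u$.

\begin{clm}\label{clm:step}
A clean step increases $\mu$ by at least $1$. Any step decreases it by at most $1$.
\end{clm}
\begin{proof}
A move changes $2c_u-p_u$ by at most $1$, which gives the second statement. In a clean step, the following hold by induction on $r$.
\begin{itemize}
\item[(i)] If $\ok(u,r)=1$, then $c_u\ge r$. Any offer of $(u,r)$ is the noiseless value of $y_{r+1}$.
\item[(ii)] If $c_u\ge r$ and all clients $v$ have $c_v\ge r-1$, then $\ok(u,r)=1$.
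\end{itemize}
Indeed, for $r\ge1$, $\ok(u,r)=1$ means that $\ok(u,r-1)=1$ and that $y_r$ equals the offer from level $r-1$, so $c_u\ge r$. An offered bit is either the default $0$ or comes from cell $r$ of a client $v$ with $\ok(v,r)=1$. This proves (i). Under the hypothesis of (ii), all helpers at level $r-1$ have $\ok=1$. So $(u,r-1)$ makes an offer, which equals $y_r$ by (i).

It remains to see that every client ends the step with $2c_u-p_u\ge\mu+1$. If $c_u<p_u$, it pops by (i) and gains $1$. Otherwise let $c_u=p_u=p\ge\mu$. If $p=\mu$, then all helpers at level $p$ have $\ok=1$ by (ii), so $u$ pushes the right bit. If $p=\mu+1$, then $\ok(u,p)=1$ by (ii), so $u$ holds or pushes the right bit. If $p\ge\mu+2$, any move will do. \qed
\end{proof}

With at most $D$ errors, the repair thus ends with $\mu\ge500D-2\cdot241D\ge D+1$, and it simulates $\pi'$.

\subsection{Progress During a Chunk Simulation}

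\begin{lemma}\label{lem:chunk}
Suppose that all parties start to simulate the same chunk with correct pages. The probability that at most $D$ errors occur and yet some new page is incorrect is at most $\frac1{100}$.
\end{lemma}
\begin{proof}
The set $F$ is fixed before $h_1$ and $h_2$ are drawn, and we may assume that $|F|\le D$. We exclude three events.
\begin{itemize}
\item Two members of $F$ collide under $h_1$. This has probability at most $D^2/G=1/D$.
\item A member $e$ of $F$ is dropped. Given $h_1(e)$, the number of other transmissions with that hash and with sender in a given row has mean and variance at most $D$. By Chebyshev's inequality, it reaches $21D$ with probability at most $\frac1{400D}$. The same holds for receivers, so the total probability is at most $\frac1{200}$.
\item Two members of $A$ collide under $h_2$. This has probability at most $|A|^2G/n\le D^5/\sqrt n$.
\end{itemize}
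For large $n$ these sum to at most $\frac1{100}$. Suppose that none occurs and that there are at most $D$ errors. Then Step 3 finds exactly $F$. In Step 4 each row's OR has at most one distinct nonzero input, so the clients are exactly the members of $A$, and row $h_2(u)$ serves $u$. The conclusions of Step 5 are then true, and the repair simulates $\pi'$.

We claim that a party that hears an incorrect bit in round $r$ of Step 1 has joined the cone of some $e\in F$ by round $r$. Either that transmission is itself in $F$, or its sender heard an incorrect bit earlier and induction applies. Hence parties outside $A$ hear and send only correct bits. None of their transmissions is flipped, because both ends of a member of $F$ lie in $A$. So the bits that $\pi'$ treats as inputs are correct, and its noiseless run gives the clients their remaining correct bits. \qed
\end{proof}

\subsection{Progress over the Whole Run}

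Call iteration $t$ \emph{weak} if $\Delta_t\ne0$ but $H_{t,s}\Delta_t=0$ for at least $S/100$ keys $s$.

\begin{clm}\label{clm:table}
The maps $H_{t,s}$ can be chosen so that every execution has fewer than $J$ weak iterations.
\end{clm}
\begin{proof}
Choose them independently and uniformly. In one iteration a party keeps its list, deletes a page, or appends at most $2D$ bits, which gives at most $2^{3D}$ options. So there are at most $2^{300nDJ}$ possible sequences $(\Delta_t)$. For a fixed sequence, the iterations are weak independently, each with probability at most $2^S2^{-200S/100}=2^{-S}$. A union bound over sequences and sets of $J$ iterations gives $2^{300nDJ+100J-SJ}<1$. \qed
\end{proof}

An iteration is \emph{heavy} if it has more than $D$ errors. It is \emph{disturbed} if it is heavy or some party misjudges $\gamma_1$. An iteration that is neither disturbed nor weak is \emph{unlucky} if $\Delta_t\ne0$ and $H_{t,s}\Delta_t=0$, or if $\Delta_t=0$ and a chunk simulation produces an incorrect page. An iteration that is not disturbed, weak, or unlucky is \emph{good}.

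Let $g$ be the largest number such that every party has at least $g$ pages and its first $g$ pages are correct. Put $M=2g-\max_i\gamma_i$, so that $M\le g$.

\begin{clm}\label{clm:outer}
A good iteration increases $M$ by at least $1$. Any iteration decreases it by at most $3$.
\end{clm}
\begin{proof}
In any iteration, $g$ falls by at most $1$ and $\max_i\gamma_i$ rises by at most $1$. If a good iteration rewinds, then all parties with the most pages delete one, and every party that deletes had more than $g$ pages. If it advances, then all page counts were equal and $\Delta_t=0$. All pages were thus correct, and everyone appends another correct page. \qed
\end{proof}

\begin{proof}[Theorem \ref{thm:main}]
Every party plays $O(1)$ roles with $O(1)$ ports each, and there are $100J$ iterations of $O(D)$ rounds. Since $R\ge\log n$, this gives items 1 and 2.

With at most $R$ errors, at most $J$ iterations are heavy. Only in these can $P_1$'s label be received wrongly. If a party misjudges $\gamma_1$ in iteration $t$, then the tree code property shows that at least $\frac{11}{24}>\frac13$ of its labels in some interval ending at $t$ were wrong. By Lemma \ref{lem:cover}, at most $6J$ iterations are disturbed. Fewer than $J$ are weak.

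Given the past, an iteration is unlucky with probability at most $\frac1{100}$. This follows from the fresh choice of $s$ when $\Delta_t\ne0$, and from Lemma \ref{lem:chunk} when $\Delta_t=0$. So the probability of $17J$ or more unlucky iterations is at most
\[\binom{100J}{17J}100^{-17J}\le(e/17)^{17J}<2^{-40J}.\]
Otherwise at least $76J$ iterations are good, and Claim \ref{clm:outer} gives $g\ge M\ge76J-3\cdot24J\ge J$ at the end. Every party then holds all of its correct bits. \qed
\end{proof}

\section{Static Schedules Are Slow}

Put $k=\lfloor\frac14\log n\rfloor$, $B=2\lceil\log^3n\rceil$, and $w=\lceil7\log B\rceil$. The hard protocol is given by permutations $\sigma_1,\dots,\sigma_B$ of the parties. Each party's input is $B$ tables, each a function from $\{0,1\}^w$ to itself. There are $B$ \emph{hops} of $w$ rounds, so $R=Bw$. In hop $i$, each party $u$ applies its $i$th table to the string it received in hop $i-1$, or to $0^w$ if $i=1$, and sends the value to $\sigma_i(u)$.

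A \emph{route} is a sequence $u_1,\dots,u_{B+1}$ with $u_{i+1}=\sigma_i(u_i)$. It is \emph{simple} if its members are distinct. Given a schedule of $k$ rounds, let $K(u)$ consist of $u$ and the parties reachable from it by transmissions in increasing rounds. Then $|K(u)|\le2^k$. The schedule \emph{serves} the pair $(u,i)$ if the route with $u_i=u$ has $u_{i'}\in K(u)$ for some $i'>i$.

\begin{clm}\label{clm:perm}
For large $n$, there are permutations for which at least half of the routes are simple and every schedule of $k$ rounds serves fewer than $3kn$ pairs.
\end{clm}
\begin{proof}
Choose them at random. A route fails to be simple with probability at most $(B+1)^2/n$, so the first property holds with probability $1-o(1)$.

Fix a schedule and expose $\sigma_B,\dots,\sigma_1$ in this order. Given the later permutations, $(u,i)$ is served only if $\sigma_i(u)$ falls in a known set of size at most $q=B2^k\le n^{1/3}$. For $f$ specified parties, this has probability at most $q^f(n-f)!/n!\le(eq/n)^f$. Multiplying over $i$, the same bound $(eq/n)^f$ holds for any $f$ specified pairs. For $f=3kn$, the probability that at least $f$ pairs are served is thus at most
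\[\binom{nB}{f}(eq/n)^f\le(e^2Bq/n)^f\le n^{-3kn/2}.\]
A union bound over the at most $(n+1)^{kn}$ patterns of transmissions finishes the proof. \qed
\end{proof}

\begin{proof}[Theorem \ref{thm:lower}]
Use the permutations of Claim \ref{clm:perm}. We show that a static simulation with at most $kB/2$ rounds fails. This suffices, since $k/w=\Omega(\log n/\log\log n)$. Divide its rounds into $Q=B/2$ \emph{epochs} of length $k$.

For a simple route and an offset $0\le b<Q$, call epoch $i$ \emph{fast} if it serves $(u_{b+i},b+i)$. There are at least $nQ/2$ choices of route and offset, and each epoch is fast for fewer than $3kn$ of them. Fix a choice with at most $6k$ fast epochs, and call $O_i=u_{b+i}$, for $1\le i\le Q+1$, the \emph{owners}. In each fast epoch $i$, the adversary turns all bits sent by $O_i$ into zeros. This costs at most $6k^2\le\log^2n$ errors. Now, for every $i$, nothing that $O_i$ sends during epoch $i$ influences a later owner during that epoch.

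Let $Y_i$ be table number $b+i$ of $O_i$. Choose $Y_1,\dots,Y_{Q+1}$ uniformly, and fix all other tables and all coins arbitrarily. The strings passed along the route are $z_i=Y_i(z_{i-1})$, with $z_0$ fixed. The party $u_{b+Q+2}$, which is not an owner, must output $z_{Q+1}$.

Let $\Pi_i$ consist of $Y_1,\dots,Y_i$ and all bits sent by owners in the first $i$ epochs. It determines everything heard in those epochs. By the rectangle property, the remaining tables are independent given $\Pi_i$. Let $\delta_i$ be the expected statistical distance from uniform of $z_{i+1}$ given $\Pi_i$, so that $\delta_0=0$.

For $i\ge1$, let $\Gamma_i$ consist of $\Pi_{i-1}$ and the bits sent in epoch $i$ by $O_{i+1},\dots,O_{Q+1}$. Because of the attack, these bits are determined by $\Pi_{i-1}$ and $Y_{i+1},\dots,Y_{Q+1}$. Given $\Pi_{i-1}$, the table $Y_i$ is therefore independent of $(\Gamma_i,Y_{i+1})$. Moreover, $\Pi_i$ and $(\Gamma_i,Y_i)$ determine each other. It follows that $Y_{i+1}$ has the same law given $\Pi_i$ as given $\Gamma_i$, and that $z_i$ has the same law given $\Gamma_i$ as given $\Pi_{i-1}$.

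Write $d(\Gamma_i,z)$ for the distance from uniform of $Y_{i+1}(z)$ given $\Gamma_i$. Then
\[\delta_i=\E\,d(\Gamma_i,z_i)\le\delta_{i-1}+2^{-w}\sum_z\E\,d(\Gamma_i,z)\le\delta_{i-1}+\sqrt{2^{-w}I(Y_{i+1};\Gamma_i)}.\]
The last step uses Pinsker's and Jensen's inequalities and the independence of the entries of $Y_{i+1}$. Apart from tables independent of $Y_{i+1}$, the variable $\Gamma_i$ contains at most $BkQ\le B^3$ bits. Since $2^w\ge B^7$, we get $\delta_i\le\delta_{i-1}+B^{-2}$, and so $\delta_Q\le1/B$.

The output of $u_{b+Q+2}$ is determined by $\Pi_Q$, so it is correct with probability at most $2^{-w}+1/B<\frac12$. This holds for every value of the coins. Hence on some input the simulation succeeds with probability less than $\frac12$. \qed
\end{proof}

\end{document}
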